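# Linear Separation via Centers of Gravity: The Conjugate Gradient Bound for All Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated Perceptrons access their data through *pseudoexamples*, which are exponentially weighted averages of the examples, and they separate a dataset of margin $\gamma$ after about $1/\gamma$ of them. How many are really needed? We show that the answer is $\gamma^{-2/3}$, up to logarithmic factors. The method behind this result applies to convex minimization in general. Suppose that the Hessian of a convex function is bounded by an *unknown* matrix with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and that a minimizer has norm at most $R$. Then
$$\tilde O\Big(\min_k\big\{k+\sqrt{\lambda_{k+1}R^2/\varepsilon}\big\}\Big)$$
gradient queries suffice for accuracy $\varepsilon$. This extends the conjugate gradient bound from quadratics to all convex functions, and for every spectrum it is optimal among deterministic methods up to logarithms. A nonsmooth counterpart minimizes the hinge loss with $\tilde O(1/\varepsilon)$ black-box queries in any dimension, in place of $O(1/\varepsilon^2)$.

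## 1 Introduction

The Perceptron (Rosenblatt, 1958) separates $n$ points of margin $\gamma$ after $1/\gamma^2$ updates (Novikoff, 1962). The Optimistic Perceptron of Hanashiro and Abernethy (2020) needs only $\tilde O(1/\gamma)$, as do related accelerated methods (Soheili and Peña, 2012; Wang et al., 2023). Each of its updates uses one pseudoexample, which is a normalized gradient of the exponential loss. Karmarkar, O'Carroll and Sidford (2026a,b) recently reached $\tilde O(\gamma^{-2/3})$ with a stronger oracle that multiplies the data matrix by arbitrary vectors on either side, matching a lower bound of Kornowski and Shamir (2025). They use this access to build models or sketches of the matrix. A learner that sees only pseudoexamples cannot follow them, because it observes no individual margins and cannot choose the weights freely.

In this work we show that pseudoexamples suffice for the optimal rate. Data of bounded norm can produce only a few directions of high curvature. For a quadratic, the conjugate gradient method pays one step for each of $k$ such directions and runs at the accelerated rate on the rest (Axelsson and Lindskog, 1986). Its analysis uses polynomials in a fixed matrix and does not apply to other functions. We prove that the bound itself holds for all convex functions, up to logarithmic factors. The learner need not know the $k$ directions, and they may be coupled to the other directions in any way.

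To our knowledge, earlier bounds of this kind require more structure or do not add the two costs. Kelner et al. (2022) exploit clustered spectra for sums of functions on orthogonal subspaces. Liu et al. (2023) exploit eigenvalue decay for quadratics and for functions with a Lipschitz Hessian. Bubeck and Lee (2016) combine acceleration with cutting planes, aiming at the better of the two rates. When the $k$ directions are known, nesting an accelerated method (Nesterov, 1983) inside a cutting plane method gives the product of the two costs.

Several of our ingredients are borrowed. Cutting through a center of gravity is due to Levin (1965) and Newman (1965), and Gilad-Bachrach et al. (2004) studied centers of log-concave posteriors as classifiers. Acceleration by low-dimensional searches is due to Nemirovski (1982). Our test that either makes progress or exposes curvature is modelled on the "smooth-until-proven-guilty" principle of Karmarkar et al. (2025). Our use of earlier iterates to limit the movement of the example weights is related to their multi-point method (2026a). The new step is a Gaussian volume argument that charges both the accelerated rate and the directions of high curvature to a single count of cuts.

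**Outline.** Section 2 defines the oracles and states the algorithm and its guarantees. Section 3 applies them to standard learning problems. Section 4 explains the volume argument and derives the guarantees.

## 2 Main Result

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\preceq$ for the positive semidefinite order. The eigenvalues of a $d\times d$ matrix $H\succeq0$ are $\lambda_1\ge\dots\ge\lambda_d$, and $\lambda_j=0$ for $j>d$. Minima over $k$ range over integers $k\ge0$. The letter $C$ denotes a sufficiently large absolute constant. The notation $\tilde O$ hides logarithmic factors, none of which depends on $d$.

### 2.1 Problem statement

Let $a_i=y^{(i)}x^{(i)}\in\mathbb R^d$, for $i=1,\dots,n$, be labelled examples with $\|a_i\|\le1$ and $n\ge3$. They have *margin* $\gamma$ if some unit vector $w^*$ satisfies $\langle a_i,w^*\rangle\ge\gamma$ for all $i$. The *pseudoexample oracle* maps a query $w$ to
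$$\tilde x(w)=\frac{\sum_i e^{-\langle a_i,w\rangle}a_i}{\sum_i e^{-\langle a_i,w\rangle}} .$$
The Optimistic Perceptron calls this oracle once per round, at the sum of its iterates, and makes no other use of the data.

We also consider minimizing a convex function $f:\mathbb R^d\to\mathbb R$ from gradient queries. A point $w$ is an *$(\varepsilon,R)$-solution* if $f(w)\le f(u)+\varepsilon$ for all $\|u\|\le R$. A differentiable convex $f$ is *$H$-smooth* if $\frac12w^\top Hw-f(w)$ is convex. For twice differentiable $f$, this means that $\nabla^2f\preceq H$ everywhere.

### 2.2 Cut-or-Descend

Given $R>0$ and an integer $T\ge1$, let $\nu$ be the Gaussian measure $\mathcal N\big(0,\frac{16R^2}{T}I\big)$. A *center* of a convex set $K$ with $\nu(K)>0$ is a point $z$ such that $\nu(K\cap Q)\ge\nu(K)/4$ for every closed halfspace $Q$ containing $z$. The mean of $\nu$ conditioned on $K$ is a center. For $t\ge1$, let $\pi(t)$ be $t$ minus the largest power of two dividing $t$.

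---

**Algorithm 1** Cut-or-Descend$(w_0,R,\Delta,T)$

Set $\rho=\dfrac{\Delta\sqrt T}{16R}$, $\ h=\dfrac{128R}{T^{3/2}}$, $\ \tau=\dfrac{\Delta}{3T}$, $\ K=\mathbb R^d$, $\ V=\{0\}$, $\ v_0=w_0$.

For $t=1,2,\dots$:

1. Let $z_t$ be a center of $K$.
2. Find $v_t\in\operatorname{conv}\{w_{t-1},z_t,v_{\pi(t)}\}$ such that $g_t=\nabla f(v_t)$ satisfies
$$\langle g_t,c-v_t\rangle\ge-\tau\qquad\text{for each }c\in\{w_{t-1},z_t,v_{\pi(t)}\}.\tag{1}$$
If $g_t=0$, return $v_t$. Otherwise set $w_t\gets v_t$.
3. If $\operatorname{dist}(g_t,V)\le\rho$, **cut**: $K\gets K\cap\{w:\langle g_t,w-z_t\rangle\le0\}$.
4. If $\operatorname{dist}(g_t,V)>\rho$, let $e_t$ be the unit vector along the projection of $g_t$ onto $V^\perp$, and query $g_t'=\nabla f(v_t-he_t)$.
   - If $\langle g'_t,e_t\rangle\ge\rho/2$, **descend**: $w_t\gets v_t-he_t$.
   - Otherwise **enlarge**: $V\gets V+\operatorname{span}\{g_t-g_t'\}$.
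5. If one of the three actions has now occurred $T$ times, return $w_t$.

---

The algorithm runs for at most $3T$ iterations. Step 2 takes logarithmically many gradient queries and no function values (Appendix A.2). It gives our first two theorems.

**Theorem 1 (Smooth functions).** *Let $f$ be $H$-smooth, with $\lambda_1\le\Lambda$ and $\|\nabla f(0)\|\le\Lambda R$, and put $L=\ln(2+\Lambda R^2/\varepsilon)$. There is a deterministic method that is given only $\Lambda,R,\varepsilon,T$ and makes $O(TL(L+\log T))$ gradient queries. It returns an $(\varepsilon,R)$-solution whenever*
$$T\ \ge\ C\min_k\Big\{kL^2+\sqrt{\lambda_{k+1}R^2/\varepsilon}\Big\}.$$

The choices $k=0$ and $k=d$ recover the accelerated rate and the cutting plane rate, up to logarithms. Running $T=1,2,4,\dots$ reaches a sufficient budget at a constant factor in cost, without knowledge of the spectrum.

**Theorem 2 (Linear separation).** *Suppose that the data have margin $\gamma$, and put $\kappa=(\ln n)/\gamma$. There is a deterministic method that is given $n$ and $\gamma$, requests*
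$$O\big(\kappa^{2/3}\log^2(2\kappa)\big)$$
*pseudoexamples, and returns $w\neq0$ with $\langle a_i,w\rangle\ge\frac{\gamma}{24}\|w\|$ for every $i$.*

Cuts alone give a result for nonsmooth functions.

**Theorem 3 (Nonsmooth functions).** *Let $f$ be convex. Suppose that at each point of norm at most $7R$, an oracle returns the value of $f$ and a subgradient $g$ with $gg^\top\preceq H$. Let $\lambda_1\le\Lambda$ and $L=\ln(2+\Lambda R^2/\varepsilon^2)$. There is a deterministic method that is given only $R$ and $T$ and makes at most $T$ queries. It returns an $(\varepsilon,R)$-solution of norm at most $7R$ whenever*
$$T\ \ge\ C\min_k\big\{kL^2+\lambda_{k+1}R^2/\varepsilon^2\big\}.$$

Standard constructions show that all three theorems are tight up to logarithms.

**Proposition 4.** *Consider deterministic methods that make at most $T\ge1$ queries.*

*(a) Fix any $H$, known to the method. Finding an $(\varepsilon,R)$-solution for every function in Theorem 1 requires $T=\Omega\big(\min_k\{k+\sqrt{\lambda_{k+1}R^2/\varepsilon}\}\big)$. For the functions in Theorem 3 it requires $T=\Omega\big(\min_k\{k+\lambda_{k+1}R^2/\varepsilon^2\}\big)$.*

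*(b) Separating every dataset of margin $\gamma$ from pseudoexamples requires $T=\Omega(\gamma^{-2/3})$, already for $n,d=O(\gamma^{-2/3})$.*

## 3 Examples

Let $\Sigma=\frac1n\sum_ia_ia_i^\top$. Its trace is at most one, so $\lambda_k(\Sigma)\le1/k$ for every dataset. Consider an empirical risk $f(w)=\frac1n\sum_i\phi_i(\langle a_i,w\rangle)$ with convex losses $\phi_i$. The table compares dimension-free query counts for the same black-box oracle, omitting logarithms.

| Problem | Standard rate | This paper |
|---|---|---|
| Separation from pseudoexamples | $\gamma^{-1}$ | $\gamma^{-2/3}$ |
| Smooth losses, such as logistic | $(R^2/\varepsilon)^{1/2}$ | $(R^2/\varepsilon)^{1/3}$ |
| Smooth losses plus $\frac\mu2\lVert w\rVert^2$ | $\mu^{-1/2}$ | $\mu^{-1/3}$ |
| Lipschitz losses, such as hinge or absolute | $(R/\varepsilon)^2$ | $R/\varepsilon$ |
| Hinge loss plus $\frac\mu2\lVert w\rVert^2$ | $(\mu\varepsilon)^{-1}$ | $(\mu\varepsilon)^{-1/2}$ |

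**Smooth losses.** If every $\phi_i'$ is $1$-Lipschitz, then $f$ is $\Sigma$-smooth. Take $k=\lceil(R^2/\varepsilon)^{1/3}\rceil$ in Theorem 1.

**Strong convexity.** Let $f$ be $H$-smooth and $\mu$-strongly convex, with its minimizer within distance $R$ of the current point. Apply Theorem 1 with that point as the origin and with accuracy $\mu R^2/8$. This halves the distance bound using $\tilde O\big(\min_k\{k+\sqrt{\lambda_{k+1}/\mu}\}\big)$ queries. Repeating it with $H=\Sigma+\mu I$ and $\mu\le1$ gives the third row.

**Lipschitz losses.** If every $\phi_i$ is $1$-Lipschitz, a subgradient has the form $g=\frac1n\sum_ic_ia_i$ with $|c_i|\le1$. Cauchy–Schwarz gives $gg^\top\preceq\Sigma$. Take $k=\lceil R/\varepsilon\rceil$ in Theorem 3.

**Support vector machines.** Let $F=f+\frac\mu2\|\cdot\|^2$ with the hinge loss and $\mu\le1$. Cutting plane solvers minimize $F$ in $\tilde O(1/(\mu\varepsilon))$ black-box queries (Joachims, 2006; Teo et al., 2010). Zhang et al. (2010) obtained a $1/\sqrt\varepsilon$ rate by using the structure inside the black box. Theorem 3 shows that the black box is enough.

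Suppose that $w_0$ has error at most $2\Delta\le1$. Then the minimizer lies within $R=2\sqrt{\Delta/\mu}$ of $w_0$. Within distance $7R$ of $w_0$, every subgradient of $F$ satisfies
$$gg^\top\preceq H:=3\big(\Sigma+\mu^2w_0w_0^\top+49\mu^2R^2I\big).$$
Since $F(w_0)\le2$, we have $\lambda_1=O(1)$. Also $\lambda_{k+1}R^2/\Delta^2\le 12/(k\mu\Delta)+O(1)$ for $k\ge1$. So Theorem 3, centered at $w_0$, halves the error bound in $\tilde O(1/\sqrt{\mu\Delta})$ queries. Starting from $w_0=0$ and summing over the halvings gives the last row.

## 4 Motivation - Paying for Curvature with Volume

Each cut removes a constant fraction of the Gaussian measure of $K$. Until the problem is solved, however, $K$ contains an intersection of slabs around a good point. If the normals of the cuts lie close to an $m$-dimensional subspace, this intersection is thin in essentially only $m$ directions. Then only $\tilde O(m)$ cuts are possible.

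The other two actions make the normals lie close to such a subspace. A gradient far from $V$ either lowers the function value or reveals a new direction of high curvature, and neither can happen often. Algorithmic details are in Appendix A, and the deferred proofs are in Appendix B.

### 4.1 Counting cuts and directions

A *cutting sequence* starts from $K_0=\mathbb R^d$. For $j=1,\dots,T$, it takes a center $z_j$ of $K_{j-1}$ and a vector $g_j\ne0$, and sets $K_j=K_{j-1}\cap\{w:\langle g_j,w-z_j\rangle\le0\}$. Every center in such a sequence has norm at most $7R$ (Appendix A.1).

**Theorem 5.** *Let $\|u\|\le R$, let $0<\Delta\le GR$, and let $V$ be a subspace. Suppose that a cutting sequence satisfies, for all $j\le T$,*
$$\langle g_j,z_j-u\rangle\ge\Delta,\qquad\|g_j\|\le G,\qquad\operatorname{dist}(g_j,V)\le\frac{\Delta\sqrt T}{16R}.$$
*Then $T\le5\ln(16GR/\Delta)\cdot\dim V$.*

A standard determinant estimate bounds the dimension from above.

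**Lemma 6.** *Let $m\ge1$ and $r>0$. Suppose that $b_1,\dots,b_m$ satisfy $b_jb_j^\top\preceq H$, and that each $b_j$ is at distance at least $r$ from the span of the earlier ones. Then $m\le\operatorname{tr}(H)/r^2$. If $\lambda_{k+1}\le r^2/2$, then also $m\le k\log_2(2\lambda_1/r^2)$.*

**Proof of Theorem 3.** Form the cutting sequence in which $g_j$ is the subgradient returned at $z_j$, and output the $z_j$ of least value. If some $g_j$ is zero, then $z_j$ is a minimizer and we stop.

Suppose that $f(z_j)>f(u)+\varepsilon$ for some $\|u\|\le R$ and all $j\le T$. Convexity gives $\langle g_j,z_j-u\rangle\ge\varepsilon$. Let $r=\varepsilon\sqrt T/(16R)$. Scan the $g_j$ in order and keep each one whose distance from the span of those already kept exceeds $r$. Say that $m$ are kept. Theorem 5, applied to their span with $\Delta=\varepsilon$ and $G=\max\{\sqrt\Lambda,\varepsilon/R\}$, gives $T=O(mL)$.

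For the minimizing $k$, the hypothesis on $T$ gives $\lambda_{k+1}\le r^2/2$. Lemma 6 then gives $m=O(kL)$, so $T=O(kL^2)$. This is impossible for large $C$. ∎

### 4.2 Combining cuts with descent

We say that $H$ *dominates* a run of Algorithm 1 if, at every enlargement, the vector $b_t=g_t-g_t'$ satisfies
$$b_tb_t^\top\preceq h\langle b_t,e_t\rangle H.\tag{2}$$
This holds if $f$ is $H$-smooth. It also holds if $f$ is $C^2$ and $\nabla^2f\preceq H$ on the segments $[v_t-he_t,v_t]$ (Appendix A.3). The algorithm never uses $H$, so we may choose it after the run.

**Theorem 7.** *Let $\|u\|\le R$, and let $\theta\ge f(u)$ satisfy $f(w_0)\le\theta+6\Delta$. Suppose that Algorithm 1 returns a point of value greater than $\theta+3\Delta$. Let $G\ge\Delta/R$ bound every $\|g_t\|$, and let $H$ dominate the run. Then there are vectors satisfying the hypotheses of Lemma 6 with*
$$m\ge\frac{T}{5\ln(16GR/\Delta)},\qquad r^2=\frac{\Delta T^2}{4096R^2}.$$

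**Proof.** The returned point is not a minimizer, so the run ends in step 5 after $N\le3T$ iterations. Note that $N\tau\le\Delta$.

*Descents.* Convexity and (1) give $f(v_t)\le f(w_{t-1})+\tau$. At a descent, convexity also gives
$$f(v_t)-f(w_t)\ge h\langle g_t',e_t\rangle\ge h\rho/2=4\Delta/T.$$
If there were $T$ descents, we would have $f(w_N)\le\theta+6\Delta+\Delta-4\Delta=\theta+3\Delta$. So there are either $T$ enlargements or $T$ cuts.

*Enlargements.* At an enlargement, $\langle g_t,e_t\rangle>\rho$ and $\langle g'_t,e_t\rangle<\rho/2$, so $\langle b_t,e_t\rangle>\rho/2$. Put $\hat b_t=b_t/\sqrt{h\langle b_t,e_t\rangle}$. By (2), $\hat b_t\hat b_t^\top\preceq H$. The unit vector $e_t$ is orthogonal to the current $V$, which is spanned by the earlier vectors $\hat b_s$. Hence
$$\operatorname{dist}(\hat b_t,V)^2\ge\langle\hat b_t,e_t\rangle^2=\frac{\langle b_t,e_t\rangle}{h}\ge\frac{\rho}{2h}=r^2 .$$
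The vectors $\hat b_t$ therefore satisfy the hypotheses of Lemma 6, and their number $m$ is the final dimension of $V$. If $m=T$, we are done.

*Cuts.* Otherwise there are $T$ cuts, and they form a cutting sequence. For every $t$ we have $f(v_t)\ge f(w_N)-N\tau>\theta+2\Delta$. By (1) and convexity,
$$\langle g_t,z_t-u\rangle=\langle g_t,z_t-v_t\rangle+\langle g_t,v_t-u\rangle\ge-\tau+f(v_t)-f(u)\ge\Delta .$$
The normal of every cut lies within $\rho$ of the final $V$. Theorem 5 now gives the bound on $m$. ∎

**Proof of Theorem 1.** Let $u$ minimize $f$ over the ball of radius $R$. By convexity $f(0)-f(u)\le\Lambda R^2$, so we may assume that $\varepsilon<\Lambda R^2$. Put $J=\lceil\log_2(\Lambda R^2/\varepsilon)\rceil$. For $j=0,\dots,J-1$, run Algorithm 1 with $\Delta_j=2^{-j}\Lambda R^2/6\ge\varepsilon/6$. The first run starts at $0$, and each later run starts at the previous output. It suffices to show that run $j$ reduces the error from at most $6\Delta_j$ to at most $3\Delta_j$.

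Centers have norm at most $7R$, and the descents in one run have total length at most $Th\le128R$. Thus all $v_t$ and $w_t$ have norm at most $135JR$, and we may take $G=136J\Lambda R$.

If a run fails, Theorem 7 with $\theta=f(u)$ gives $T=O(mL)$ and $r^2\ge\varepsilon T^2/(24576R^2)$. For the minimizing $k$, the hypothesis on $T$ implies $\lambda_{k+1}\le r^2/2$. Lemma 6 gives $m=O(kL)$, so $T=O(kL^2)$. This is impossible for large $C$.

There are $O(TL)$ iterations in total, and each makes $O(L+\log T)$ queries by Appendix A.2. ∎

### 4.3 Linear separation

For $\sigma>0$, define
$$f(w)=\sigma\ln\sum_ie^{-\langle a_i,w\rangle/\sigma},\qquad p_i(w)=\frac{e^{-\langle a_i,w\rangle/\sigma}}{\sum_je^{-\langle a_j,w\rangle/\sigma}} .\tag{3}$$
Then $\nabla f(w)=-\tilde x(w/\sigma)$, so one gradient costs one pseudoexample. Moreover,
$$\|\nabla f(w)\|\le1,\qquad\nabla^2f(w)\preceq\frac1\sigma\sum_ip_i(w)\,a_ia_i^\top .$$
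Each Hessian has trace at most $1/\sigma$, but a common upper bound on all of them can have a much larger trace. We therefore need a bound that holds only along the run. This is the purpose of the vertex $v_{\pi(t)}$ in step 2.

**Theorem 8.** *Run Algorithm 1 on (3) with $h\le\sigma/2$. Suppose that it ends at iteration $N$ with $f(w_0)-f(v_N)\le3\Delta$. Let $B=1+\lfloor\log_2(3T)\rfloor$. Then the run is dominated by a matrix $H$ with*
$$\operatorname{tr}H\le\frac{3(B+1)}{\sigma}\Big(1+\frac{4B\Delta}{\sigma}\Big).$$

**Proof of Theorem 2.** Run Algorithm 1 once on (3), with
$$w_0=0,\quad R=1,\quad\Delta=\gamma/6,\quad\sigma=\Delta/\ln n,\quad T=\lceil C\kappa^{2/3}\ln(2\kappa)\rceil .$$
For large $C$ we have $h\le\sigma/2$ and $Th\le1$. Take $u=w^*$ and $\theta=-5\Delta$. Then $f(u)\le\sigma\ln n-\gamma=\theta$ and $f(0)=\Delta=\theta+6\Delta$.

Suppose that the output has value greater than $\theta+3\Delta$. Then so does $v_N$, and Theorem 8 gives a dominating $H$ with $\operatorname{tr}H=O(\log^2T\cdot\ln^2n/\gamma)$. Theorem 7 with $G=1$ and Lemma 6 give
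$$\frac{T}{5\ln(96/\gamma)}\le m\le\frac{4096\operatorname{tr}H}{\Delta T^2}.$$
Hence $T^3=O\big(\kappa^2\ln(2\kappa)\log^2T\big)$, which is false for large $C$.

The output $w$ therefore satisfies $\min_i\langle a_i,w\rangle\ge-f(w)\ge2\Delta=\gamma/3$. Its norm is at most $7+Th\le8$. Each of the at most $3T$ iterations requests $O(\log(2\kappa))$ pseudoexamples, by Appendix A.2. ∎

## 5 Conclusion

Up to logarithmic factors, deterministic linear separation takes $\gamma^{-2/3}$ pseudoexamples. More generally, for any bound $H$ on the Hessian, convex functions need no more gradient queries than quadratics do, again up to logarithms, even when $H$ is unknown.

These results count oracle calls. Computing centers is expensive, and we do not claim a faster running time. It would be useful to attain the same bounds with updates as simple as the Perceptron's. Also, Theorem 3 is tight for the class of functions it covers, but we do not know whether $1/\varepsilon$ is optimal for the hinge loss itself.

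## References

O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numerische Mathematik*, 1986.

D. Bertsimas and S. Vempala. Solving convex programs by random walks. *Journal of the ACM*, 2004.

S. Bubeck. Convex optimization: Algorithms and complexity. *Foundations and Trends in Machine Learning*, 2015.

S. Bubeck and Y. T. Lee. Black-box optimization with a politician. *ICML*, 2016.

R. Gilad-Bachrach, A. Navot, and N. Tishby. Bayes and Tukey meet at the center point. *COLT*, 2004.

R. Hanashiro and J. Abernethy. Linear separation via optimism. arXiv:2011.08797, 2020.

T. Joachims. Training linear SVMs in linear time. *KDD*, 2006.

I. Karmarkar, L. O'Carroll, and A. Sidford. Solving zero-sum games with fewer matrix-vector products. *FOCS*, 2025.

I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026a.

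I. Karmarkar, L. O'Carroll, and A. Sidford. Fast, parallel, query-efficient binary classification. arXiv:2607.04062, 2026b.

J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, and H. Yuan. Big-Step-Little-Step: Efficient gradient methods for objectives with multiple scales. *COLT*, 2022.

G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games: Linear separability and Nash equilibria. *COLT*, 2025.

A. Y. Levin. On an algorithm for the minimization of convex functions. *Soviet Mathematics Doklady*, 1965.

Y. Liu, H. Zhao, Y. Xu, P. Yue, and C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv preprint, 2023.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

A. Nemirovski. Orth-method for smooth convex optimization. *Izvestia AN SSSR, Tekhnicheskaya Kibernetika*, 1982.

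A. Nemirovski. Information-based complexity of linear operator equations. *Journal of Complexity*, 1992.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Mathematics Doklady*, 1983.

D. J. Newman. Location of the maximum on unimodal surfaces. *Journal of the ACM*, 1965.

A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

F. Rosenblatt. The perceptron: A probabilistic model for information storage and organization in the brain. *Psychological Review*, 1958.

Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, 1967.

N. Soheili and J. Peña. A smooth perceptron algorithm. *SIAM Journal on Optimization*, 2012.

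C. H. Teo, S. V. N. Vishwanathan, A. Smola, and Q. Le. Bundle methods for regularized risk minimization. *JMLR*, 2010.

G. Wang, R. Hanashiro, E. Guha, and J. Abernethy. On accelerated perceptrons and beyond. *ICLR*, 2023.

X. Zhang, A. Saha, and S. V. N. Vishwanathan. Lower bounds on rate of convergence of cutting plane methods. *NIPS*, 2010.

## Appendix A. Algorithmic details

### A.1 Centers

We use the following form of Grünbaum's inequality (Lovász and Vempala, 2007, Lemma 5.12). Under an isotropic log-concave distribution, a halfspace containing a point within distance $\delta$ of the mean has probability at least $1/e-\delta$. The measure $\nu$ conditioned on $K$ is log-concave, so its mean is a center. With this choice our methods are deterministic.

Any point within $0.1$ of the mean in isotropic coordinates is also a center. The mean lies in the span of the earlier cut normals, so a center can be found with high probability by log-concave sampling in dimension at most $T$, as in Bertsimas and Vempala (2004). Neither choice uses the oracle.

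In a cutting sequence, both sides of each cut contain the center, and hyperplanes have measure zero. Hence
$$\tfrac14\nu(K_{j-1})\le\nu(K_j)\le\tfrac34\nu(K_{j-1}).\tag{4}$$
If $z_j\neq0$ and $j\le T$, the halfspace $\{w:\langle z_j,w\rangle\ge\|z_j\|^2\}$ therefore has measure at least $4^{-T}$. By the Gaussian tail bound, its measure is at most $\exp(-T\|z_j\|^2/(32R^2))$. Thus $\|z_j\|\le\sqrt{32\ln4}\,R<7R$.

### A.2 Triangle search

Suppose that $\nabla f$ is $\Lambda$-Lipschitz, the triangle in step 2 has diameter at most $D$, and $\|\nabla f\|\le G$ on it. Put $\alpha=\min\{1,\tau/(\Lambda D^2)\}$. If a point $v$ of the triangle violates (1) at a vertex $c$, then
$$f(v+\alpha(c-v))<f(v)-\alpha\tau+\tfrac12\alpha^2\Lambda D^2\le f(v)-\alpha\tau/2 .$$
So every point whose value is within $\alpha\tau/2$ of the minimum over the triangle satisfies (1).

Run the classical center of gravity method in the two barycentric coordinates of the triangle. Its queries depend only on gradients. Among its first $s$ query points, one has value within $2GD(1-1/e)^{s/2}$ of the minimum (Bubeck, 2015, Theorem 2.1). We test (1) at each query point and stop when it holds. This takes $O\big(\log(2+GD/(\alpha\tau))\big)$ queries.

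In Theorem 1 we have $D=O(LR)$, $G=O(L\Lambda R)$ and $\tau\ge\varepsilon/(18T)$, so the count is $O(L+\log T)$. In Theorem 2 we have $D\le16$, $G=1$, $\Lambda=1/\sigma=6\kappa$ and $\tau=\gamma/(18T)$, so it is $O(\log(2\kappa))$.

### A.3 Domination

Let $f$ be $C^2$ with $0\preceq\nabla^2f\preceq H$ on a segment $[v-s,v]$, and let $M$ be the average of its Hessian over that segment. Then $b=\nabla f(v)-\nabla f(v-s)$ equals $Ms$. For every $x$, Cauchy–Schwarz gives
$$\langle b,x\rangle^2=(s^\top Mx)^2\le(s^\top Ms)(x^\top Mx)\le\langle b,s\rangle\,x^\top Hx .$$
With $s=he_t$, this is (2).

For a general $H$-smooth $f$, convolve it with smooth probability densities whose supports shrink to $\{0\}$. The resulting functions are smooth, their Hessians lie between $0$ and $H$, and their gradients converge to $\nabla f$. The inequality passes to the limit.

## Appendix B. Query bound proofs

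### B.1 Proof of Theorem 5

Let $m=\dim V$. We may assume that $m\le T$, since otherwise the claim is immediate. Let $s=4R/\sqrt T$ be the standard deviation of each coordinate under $\nu$, and define the symmetric set
$$S=\{\xi:|\langle g_j,\xi\rangle|\le\Delta\text{ for all }j\le T\}.$$
For $\xi\in S$ we have $\langle g_j,u+\xi-z_j\rangle\le0$ for all $j$, so $u+S\subseteq K_T$. By the symmetry of $S$,
$$\nu(u+S)=e^{-\|u\|^2/(2s^2)}\int_S\cosh\frac{\langle u,\xi\rangle}{s^2}\,d\nu(\xi)\ge e^{-T/32}\,\nu(S).$$

Decompose $\xi\sim\nu$ into independent parts $\xi'\in V$ and $\xi''\in V^\perp$. Then $\xi\in S$ whenever both of the following events occur.

- *The first event is $\|\xi'\|\le\Delta/(2G)$.* It is certain if $m=0$. Otherwise, it holds if each of the $m$ coordinates of $\xi'$ has absolute value at most $\Delta/(2G\sqrt m)$. Since $m\le T$, this threshold is at least $x=\Delta/(8GR)\le1/8$ standard deviations. A standard Gaussian lies in $[-x,x]$ with probability at least $x/2$. So the event has probability at least $(\Delta/(16GR))^m$.

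- *The second event is $|\langle g_j,\xi''\rangle|\le\Delta/2$ for all $j$.* Each $\langle g_j,\xi''\rangle$ has standard deviation $s\cdot\operatorname{dist}(g_j,V)\le\Delta/4$, so each constraint holds with probability at least $0.95$. Šidák's inequality (1967) states that $\Pr(\forall j:|X_j|\le c_j)\ge\prod_j\Pr(|X_j|\le c_j)$ for every centered Gaussian vector $X$. So the event has probability at least $0.95^T$.

Combining these estimates with (4) gives
$$(3/4)^T\ge\nu(K_T)\ge e^{-T/32}\cdot0.95^T\cdot\Big(\frac{\Delta}{16GR}\Big)^m .$$
Take logarithms and use $\ln\frac43-\frac1{32}+\ln0.95>\frac15$. ∎

### B.2 Proof of Lemma 6

Since $b_jb_j^\top\preceq H$, we can write $b_j=H^{1/2}c_j$ with $\|c_j\|\le1$. The matrix $X$ with columns $c_j$ has full column rank. Write $X=QU$, where $Q$ has orthonormal columns and $U$ is square. The Gram determinant of the $b_j$ is the product of their squared successive distances. Therefore
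$$r^{2m}\le\det(X^\top HX)=\det(Q^\top HQ)\det(X^\top X)\le\lambda_1\cdots\lambda_m,$$
by eigenvalue interlacing and Hadamard's inequality.

The AM–GM inequality now gives $r^2\le\operatorname{tr}(H)/m$, which is the first claim. We also have $r^2\le\lambda_1$, so the second claim holds if $m\le k$. If $m>k$, then $1\le(\lambda_1/r^2)^k\,2^{-(m-k)}$, which rearranges to the second claim. ∎

### B.3 Proof of Theorem 8

Write $p_t=p(v_t)$ and $F_t=f(v_t)-t\tau$. Since $f(v_t)\le f(w_{t-1})+\tau\le f(v_{t-1})+\tau$, the sequence $F_t$ is nonincreasing. The hypothesis gives $F_0-F_N\le3\Delta+N\tau\le4\Delta$.

A direct calculation from (3) shows that, for all $v$ and $c$,
$$\sigma\,\mathrm{KL}\big(p(v)\,\|\,p(c)\big)=f(c)-f(v)-\langle\nabla f(v),c-v\rangle .$$
Let $\delta_{t,i}=\sqrt{p_{t,i}}-\sqrt{p_{\pi(t),i}}$. We use the standard inequality $\sum_i(\sqrt{p_i}-\sqrt{p'_i})^2\le\mathrm{KL}(p\|p')$ and apply (1) with $c=v_{\pi(t)}$. This gives
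$$\sigma\sum_i\delta_{t,i}^2\le f(v_{\pi(t)})-f(v_t)+\tau\le F_{\pi(t)}-F_t .$$

The intervals $(\pi(t),t]$ with $t\le N$ have at most $B$ different lengths, and intervals of the same length are disjoint. Summing over each length separately gives
$$\sum_{t=1}^N\sum_i\delta_{t,i}^2\le\frac{B(F_0-F_N)}{\sigma}\le\frac{4B\Delta}{\sigma}.$$

The sequence $t,\pi(t),\pi(\pi(t)),\dots$ reaches $0$ in at most $B$ steps. So $\sqrt{p_{t,i}}$ is the sum of $\sqrt{p_{0,i}}$ and at most $B$ terms $\delta_{s,i}$ with distinct $s$. By Cauchy–Schwarz, for every $t\le N$,
$$p_{t,i}\le q_i:=(B+1)\Big(p_{0,i}+\sum_{s=1}^N\delta_{s,i}^2\Big),\qquad\text{and}\qquad\sum_iq_i\le(B+1)\Big(1+\frac{4B\Delta}\sigma\Big).$$

Moving a distance of at most $h\le\sigma/2$ changes the numerator and the denominator of $p_i$ by a factor of at most $e^{1/2}$ each. Hence $p_i(w)\le3q_i$ on every segment $[v_t-he_t,v_t]$. On these segments,
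$$\nabla^2f\preceq H:=\frac3\sigma\sum_iq_ia_ia_i^\top .$$
By Appendix A.3, $H$ dominates the run. Its trace is at most $\frac3\sigma\sum_iq_i$. ∎

### B.4 Proof of Proposition 4

**(a)** We use two classical lower bounds (Nemirovski and Yudin, 1983; Nemirovski, 1992). There are a constant $c_0>0$ and an integer $C_0$ such that the following holds for every $\beta>0$ and every deterministic method making $T$ first-order queries in dimension $C_0T$.

- Some convex quadratic with Hessian at most $\beta I$ forces error at least $c_0\beta R^2/T^2$.
- Some $\sqrt\beta$-Lipschitz convex function forces error at least $c_0R\sqrt{\beta/T}$.

In both cases the error is measured against a minimizer of norm at most $R$.

If $C_0T>d$, both claims follow by taking $k=d$. Otherwise put $k=C_0T-1$ and $\beta=\lambda_{k+1}$. If $\beta=0$, the claims are again immediate. If $\beta>0$, place the hard function on the span of the top $C_0T$ eigenvectors of $H$, and make it constant in the orthogonal directions. It then satisfies the hypotheses of the corresponding theorem. Success forces $\sqrt{\lambda_{k+1}R^2/\varepsilon}=O(T)$ in the smooth case and $\lambda_{k+1}R^2/\varepsilon^2=O(T)$ in the nonsmooth case. Since $k=O(T)$, the claims follow.

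**(b)** Up to logarithms, this follows from Kornowski and Shamir (2025). For the pseudoexample oracle, the usual chain construction gives a direct proof.

Let $u_1,\dots,u_n$ be orthonormal vectors in $\mathbb R^{2n}$, let $u_0=0$, and set $a_i=(u_i-u_{i-1})/\sqrt2$. The vector $\sum_ii\,u_i$ shows that the margin is at least $n^{-3/2}/\sqrt2$.

An adversary chooses $u_{n-t+1}$ after seeing the $t$th query, orthogonal to all queries so far and to all vectors already chosen. The $t$th query is then orthogonal to $a_1,\dots,a_{n-t+1}$. These examples receive equal weights, and their sum is $u_{n-t+1}/\sqrt2$. So the answer depends only on vectors that have already been chosen.

If the method makes fewer than $n$ queries, the adversary treats its output as one more query and chooses all remaining vectors orthogonal to every query. The output is then orthogonal to $a_1$ and does not separate the data. Taking $n=\lfloor(\sqrt2\,\gamma)^{-2/3}\rfloor$ completes the proof. ∎
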